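\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}

\begin{document}

\title{Generic identifiability of dynamical networks:\\
a proof by adding one measurement at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a dynamical network with known topology, whose edges are independently parametrized scalar rational transfer functions, and in which every node receives a known excitation but only some nodes are measured. Hendrickx, Gevers and Bazanella characterized the generically identifiable edges of such a network in terms of vertex-disjoint paths to the measured nodes. This paper gives a short, self-contained proof of their necessary and sufficient conditions, for any set of edges leaving a node and for the whole network. We show that a dimension which governs identifiability and the number of disjoint paths obey the same recursion when one more node is measured. A single induction then yields necessity and sufficiency together, with or without loops in the network. The proof uses no min-max theorem, no Schur complement and no expansion of a determinant.
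\end{abstract}

\begin{IEEEkeywords}
Dynamical networks; generic identifiability; vertex-disjoint paths.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

This paper is concerned with networks of signals that are linked by scalar rational transfer functions along the edges of a known directed graph. Each node is driven by a known external signal, and a set $\cC$ of nodes is measured. The problem is to decide from the graph alone which transfer functions are determined by the data.

Network identifiability was first studied with all nodes measured; see e.g.\ \cite{GW,WVD}. Partial measurements were considered in \cite{BGHP} and then in \cite{HGB}, where Hendrickx, Gevers and Bazanella answered the following questions for almost all values of the transfer functions.
\begin{enumerate}
\item When can a given set of edges leaving a node be identified?
\item When can the whole network be identified?
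\end{enumerate}
Their answers involve the largest number $b_{\cA\to\cC}$ of vertex-disjoint paths from a set $\cA$ to $\cC$. The edges from node $i$ to a subset $N_i^*$ of its out-neighbors $N_i^+$ are generically identifiable exactly when removing $N_i^*$ from $N_i^+$ lowers $b_{N_i^+\to\cC}$ by $|N_i^*|$. The whole network is generically identifiable exactly when $b_{N_i^+\to\cC}=|N_i^+|$ for all $i$. Later work has treated identifiability for all values of the transfer functions \cite{WTC} and partial excitation \cite{LH}; we do not address these variants.

The difficulty lies in relating linear algebra to paths. This is usually done by showing that the submatrix of $(I-G)^{-1}$ with rows $\cC$ and columns $\cA$, where $G$ is the network matrix, has generic rank $b_{\cA\to\cC}$. We know of three approaches. In \cite{HGB} the lower bound comes from a network made of disjoint paths only, and the upper bound from Menger's theorem and a block factorization along a minimum disconnecting set. The second approach goes back to van der Woude \cite{vdW}; it is adapted to networks in \cite{HMA}, and a compact recent version is in \cite[Sec.~1.4]{Weaver}. It passes to a bordered matrix by a Schur complement, extracts paths from a nonzero term of a determinant, and treats the converse by keeping only the edges of a family of paths. The third expands the minors as signed sums over families of paths \cite{Lindstrom}, with corrections when there are loops \cite{Talaska}. In matroid theory the same rank formula is Mason's representation of strict gammoids \cite{Mason}.

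Our contribution is a simpler proof of the conditions of \cite{HGB}, in which all the work is done at a single node. We pick an unmeasured node $u$, add it to $\cC$, and add to $\cA$ the best choice among $u$ and its out-neighbors. In the graph, this step cuts one path or joins two. In the linear algebra, it exchanges one vector for a unit vector. Both sides therefore satisfy the same recursion, which ends at the trivial case where all nodes are measured. There is no need for separate proofs of an upper and a lower bound on a rank, for a disconnecting set or a matching, or for a decomposition into paths and loops. Besides elementary facts about vector spaces and rational functions, we only use that a nonzero real polynomial vanishes on a set of measure zero.

Several ingredients are borrowed. The column-by-column reformulation of identifiability is from \cite{HGB}. The description of the kernel that we use in it appears, for weighted graphs, in Ardila's proof \cite{Ardila} of the duality between strict gammoids and transversal matroids. That duality is due to Ingleton and Piff \cite{IP}, and our Lemma~\ref{lem:cut} may be seen as a one-node version of their correspondence between paths and matchings. The linear step is the Steinitz exchange argument, in the form familiar from placing a generic point on a flat \cite{Lovasz}. What is new, as far as we know, is the use of the one-node recursion to prove the result directly.

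Section~\ref{probstatement} states the problem and Section~\ref{motivation} gives an example. The recursion for paths is proved in Section~\ref{basicresults}. Section~\ref{pathbased} proves the recursion for dimensions and answers question~1, and Section~\ref{measurementbased} answers question~2. We conclude in Section~\ref{conclusion}.

\section{Statement of the problem}\label{probstatement}

We use the setting of \cite{HGB}. A directed graph without self-loops is given on $\cV=\{1,\dots,L\}$, and the {\bf network model} is
\begin{equation}
w=Gw+r+v,\qquad y=Cw .
\end{equation}
Here $w$ contains the node signals, $r$ the known excitations and $v$ the noise, while $C$ consists of the rows of the identity matrix indexed by $\cC\subseteq\cV$. We call $G(z)$ a {\bf network matrix} if
\begin{itemize}
\item its entries are proper real rational functions;
\item it is consistent with the graph, i.e.\ $G_{ji}=0$ unless $(i,j)$ is an edge;
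\item $T=(I-G)^{-1}$ exists and is proper and stable, i.e.\ bounded on $|z|\ge1$.
\end{itemize}

\noindent{\bf Standing assumptions.} The graph is known, and all nodes are excited richly enough for the transfer matrix $CT$ from $r$ to $y$ to be regarded as known. The graph need not be connected.

\smallskip
A set of edges is \emph{identifiable at $G$} if every network matrix $\tilde G$ with $C(I-\tilde G)^{-1}=CT$ agrees with $G$ on these edges.

A \emph{parametrization} fixes two integers $\tau_{ji},n_{ji}\ge0$ for each edge $(i,j)$ and sets
\begin{equation}\label{eq:param}
G_{ji}(P,z)=\kappa_{ji}\,\frac{\beta_{ji}(z)}{z^{\tau_{ji}}\alpha_{ji}(z)},
\end{equation}
where $\alpha_{ji}$ and $\beta_{ji}$ are monic of degree $n_{ji}$. The real vector $P$ lists the gains $\kappa_{ji}$ and the non-leading coefficients of these polynomials. We call $P$ \emph{admissible} if $G(P,z)$ is a network matrix. Every $P$ close to $0$ is admissible, because $\|G(P,z)\|\le1/2$ on $|z|\ge1$ for such $P$. Thus the admissible parameters do not form a set of measure zero.

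\begin{definition}\label{def:gen}
A set of edges is \emph{generically identifiable} from $\cC$ if, for every parametrization, it is identifiable at $G(P,z)$ for almost all admissible $P$.
\end{definition}

As in \cite{HGB}, the competitor $\tilde G$ may be any network matrix; its orders are not restricted.

\section{Motivating example}\label{motivation}

Let $e_1,\dots,e_L$ be the unit vectors and let $m_u$ be column $u$ of $I-G$. For the graph with edges $(1,2)$, $(1,3)$, $(2,4)$, $(3,4)$ we have
\begin{gather*}
m_1=e_1-G_{21}e_2-G_{31}e_3,\\
m_2=e_2-G_{42}e_4,\qquad m_3=e_3-G_{43}e_4 .
\end{gather*}
Assume that $G_{42}$ and $G_{43}$ are nonzero. If only node 4 is measured, then
\[
CT=\begin{pmatrix}G_{42}G_{21}+G_{43}G_{31}&G_{42}&G_{43}&1\end{pmatrix},
\]
whose kernel is spanned by $m_1,m_2,m_3$. This kernel contains $G_{43}m_2-G_{42}m_3=G_{43}e_2-G_{42}e_3$, which can be added to the first column of $G$ without changing $CT$ or violating the topology. The edges leaving node 1 are not identifiable.

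Measuring node 3 as well removes $m_3$ from the list. No nonzero combination of $m_1$ and $m_2$ is supported in $\{2,3\}$, so the ambiguity disappears. At the same time, the out-neighbors of node 1 acquire two disjoint paths to the measured nodes, namely $(2,4)$ and $(3)$. This suggests following both effects one measurement at a time.

\section{Basic results}\label{basicresults}

\noindent{\bf Notations and definitions:}
\begin{itemize}
\item $N_u^+$ is the set of out-neighbors of node $u$, and $\Gamma_u=N_u^+\cup\{u\}$;
\item a \emph{path} is a sequence of one or more distinct nodes, each joined to the next by a directed edge;
\item a path goes \emph{from $\cA$ to $\cC$} if its first node is in $\cA$ and its last node is in $\cC$, with no condition on its other nodes;
\item paths are \emph{disjoint} if no two share a node, endpoints included;
\item $b_{\cA\to\cC}$ is the largest number of disjoint paths from $\cA$ to $\cC$. The sets $\cA$ and $\cC$ may overlap.
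\end{itemize}

The next lemma describes the effect of one more measurement on the paths.

\begin{lemma}\label{lem:cut}
Let $\cA,\cC\subseteq\cV$ and $u\notin\cC$. Then
\begin{equation}\label{eq:recb}
b_{\cA\to\cC}+1=\max_{j\in\Gamma_u}\;b_{\cA\cup\{j\}\to\cC\cup\{u\}} .
\end{equation}
\end{lemma}

\pf \emph{Cutting.} Take $b_{\cA\to\cC}$ disjoint paths from $\cA$ to $\cC$. If none contains $u$, add the path $(u)$ and put $j=u$. Otherwise $u$ has a successor $j$ on its path, since $u\notin\cC$, and we cut that path in two by deleting the edge $(u,j)$. In both cases we obtain $b_{\cA\to\cC}+1$ disjoint paths from $\cA\cup\{j\}$ to $\cC\cup\{u\}$.

\emph{Joining.} Let $j\in\Gamma_u$ and take $k$ disjoint paths from $\cA\cup\{j\}$ to $\cC\cup\{u\}$. Those that neither start at $j$ nor end at $u$ go from $\cA$ to $\cC$. If at most one other path is present, discard it. Otherwise there are exactly two others, one from $\cA$ to $u$ and one from $j$ to $\cC$. They are disjoint, so $j\ne u$, and we join them by the edge $(u,j)$. In both cases at least $k-1$ disjoint paths from $\cA$ to $\cC$ remain.
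\cqfd

\section{Path-based results}\label{pathbased}

We now express identifiability through the dimensions of certain subspaces, and show that these dimensions follow the same recursion.

\subsection{A linear algebraic reformulation}

All spans and dimensions are taken over the field $\K=\mathbb{R}(z)$. For any rational matrix $G$ consistent with the graph, the columns of $I-G$ are
\begin{equation}\label{eq:m}
m_u=e_u-\sum_{j\in N_u^+}G_{ju}e_j .
\end{equation}
For $\cA,\cC\subseteq\cV$, define
\begin{equation}\label{eq:S}
S(\cA,\cC)=\spn\big(\{e_a:a\in\cA\}\cup\{m_u:u\notin\cC\}\big).
\end{equation}
Throughout, $N_i^*$ is a subset of $N_i^+$ and $\bar N_i^*=N_i^+\setminus N_i^*$.

\begin{lemma}\label{lem:lin}
The edges from $i$ to $N_i^*$ are identifiable at a network matrix $G$ if and only if
\begin{equation}\label{eq:dim}
\dim S(N_i^+,\cC)=\dim S(\bar N_i^*,\cC)+|N_i^*| .
\end{equation}
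\end{lemma}

\pf We have $CT(I-G)=C$, with $I-G$ invertible. This has two consequences. First,
\[
\ker CT=\{(I-G)x:Cx=0\}=\spn\{m_u:u\notin\cC\}.
\]
Second, whenever $I-\tilde G$ is invertible,
\begin{equation}\label{eq:same}
C(I-\tilde G)^{-1}=CT\iff CT(\tilde G-G)=0,
\end{equation}
since both statements amount to $CT(I-\tilde G)=C$.

Equality \eqref{eq:dim} says that the vectors $e_j$, $j\in N_i^*$, are independent modulo $S(\bar N_i^*,\cC)=\spn\{e_j:j\in\bar N_i^*\}+\ker CT$. In other words,
\begin{center}
$(*)$\quad every $\delta\in\ker CT$ supported in $N_i^+$ is zero on $N_i^*$.
\end{center}
If $(*)$ holds, identifiability follows from \eqref{eq:same} by taking for $\delta$ the $i$-th column of $\tilde G-G$.

Suppose that $\delta$ violates $(*)$. After multiplying it by a nonzero element of $\K$, we may assume that $\delta$ is polynomial in $z^{-1}$, and so small that the proper stable vector $x=T\delta$ satisfies $|x_i|\le1/2$ on $|z|\ge1$. Then $\tilde G=G+\delta e_i^\top$ is proper and consistent with the graph. Since $I-\tilde G=(I-G)(I-xe_i^\top)$, the matrix
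\[
(I-\tilde G)^{-1}=\Big(I+\frac{xe_i^\top}{1-x_i}\Big)T
\]
exists and is proper and stable. So $\tilde G$ is a network matrix. It gives the same $CT$ by \eqref{eq:same}, yet differs from $G$ on an edge from $i$ to $N_i^*$.
\cqfd

\subsection{Generic properties}

Fix a parametrization. No inverse appears in \eqref{eq:S}, so we can take $G=G(P,z)$ for any real $P$, admissible or not, and define
\[
D(\cA,\cC)=\max_P\;\dim S(\cA,\cC).
\]
We recall the standard reason why such a maximum is the generic value.

\begin{lemma}\label{lem:gen}
$\dim S(\cA,\cC)=D(\cA,\cC)$ for almost all $P$.
\end{lemma}

\pf In the matrix formed by the vectors of \eqref{eq:S}, choose a minor of order $D(\cA,\cC)$ that is nonzero for some $P$. Multiplied by the denominators in \eqref{eq:param}, which are nonzero in $\K$ for every $P$, it becomes a nonzero polynomial in $(P,z)$. The coefficient of some power of $z$ is thus a nonzero polynomial in $P$. Outside its zero set, which has measure zero, the minor is nonzero in $\K$.
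\cqfd

\subsection{Vertex-disjoint paths and dimension}

The following proposition is the central step.

\begin{proposition}\label{prop:main}
For every parametrization and all $\cA,\cC\subseteq\cV$,
\begin{equation}\label{eq:main}
D(\cA,\cC)=b_{\cA\to\cC}+L-|\cC| .
\end{equation}
\end{proposition}

\pf We use induction on the number $L-|\cC|$ of unmeasured nodes, for all $\cA$ at once. If $\cC=\cV$, both sides equal $|\cA|$. Otherwise pick $u\notin\cC$, and put $\cC'=\cC\cup\{u\}$ and $W=S(\cA,\cC')$. By \eqref{eq:S},
\[
S(\cA,\cC)=W+\K m_u,\quad S(\cA\cup\{j\},\cC')=W+\K e_j .
\]
Let only the parameters of the edges leaving $u$ vary. Then $W$ stays fixed, and the possible values of $m_u$ span the same space as the $e_j$, $j\in\Gamma_u$. Indeed, they lie in that space by \eqref{eq:m}; zero gains give $m_u=e_u$; and a single nonzero gain gives $m_u=e_u-G_{ju}e_j$ with $G_{ju}\ne0$. Hence some value of $m_u$ lies outside $W$ if and only if some $e_j$, $j\in\Gamma_u$, does. Maximizing over the other parameters as well, we obtain
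\begin{equation}\label{eq:recD}
D(\cA,\cC)=\max_{j\in\Gamma_u}\;D(\cA\cup\{j\},\cC') .
\end{equation}
By the induction hypothesis and Lemma~\ref{lem:cut}, the right-hand side equals $(b_{\cA\to\cC}+1)+(L-|\cC|-1)$.
\cqfd

Loops need no special treatment. Once $u$ is measured, $m_u$ is no longer among the vectors of \eqref{eq:S}, so the induction never returns to $u$.

\smallskip
\noindent{\bf Comment:} When $I-G$ is invertible, $CT$ maps $S(\cA,\cC)$ onto the span of the columns of $CT$ indexed by $\cA$, with a kernel of dimension $L-|\cC|$. These columns therefore have generic rank $b_{\cA\to\cC}$. This recovers the rank formula \cite[Prop.~V.1]{HGB}, although we shall not need it.

\subsection{Necessary and sufficient conditions for generic identifiability}

We can now prove the first main result of \cite{HGB}. Condition (iii) below is the form in which it is stated there, as Theorem~V.1.

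\begin{theorem}\label{thm:group}
Under the standing assumptions, for any node $i$ and any $N_i^*\subseteq N_i^+$, the following are equivalent:
\begin{enumerate}
\item[(i)] the edges from $i$ to $N_i^*$ are generically identifiable from $\cC$;
\item[(ii)] $b_{N_i^+\to\cC}=b_{\bar N_i^*\to\cC}+|N_i^*|$;
\item[(iii)] $b_{N_i^*\to\cC}=|N_i^*|$ and $b_{N_i^+\to\cC}=b_{N_i^*\to\cC}+b_{\bar N_i^*\to\cC}$.
\end{enumerate}
If they fail, then in every parametrization this set of edges is non-identifiable for almost all admissible $P$.
\end{theorem}

\pf Fix a parametrization. By Lemma~\ref{lem:gen} and Proposition~\ref{prop:main}, for almost all $P$,
\[
\dim S(N_i^+,\cC)-\dim S(\bar N_i^*,\cC)=b_{N_i^+\to\cC}-b_{\bar N_i^*\to\cC}.
\]
By Lemma~\ref{lem:lin}, the set of edges is thus identifiable for almost all admissible $P$ if (ii) holds, and non-identifiable for almost all admissible $P$ otherwise. Since the admissible parameters do not form a set of measure zero, (i) is equivalent to (ii).

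Sorting disjoint paths according to their first node gives
\[
b_{N_i^+\to\cC}\le b_{N_i^*\to\cC}+b_{\bar N_i^*\to\cC}\le|N_i^*|+b_{\bar N_i^*\to\cC}.
\]
Each of (ii) and (iii) says that both inequalities are equalities.
\cqfd

\noindent{\bf Comment:} The result does not depend on whether stability is part of Definition~\ref{def:gen}. The proof of sufficiency uses only the invertibility of $I-G$ and $I-\tilde G$, and the proof of necessity produces an ambiguity between two network matrices that satisfy all the requirements.

\smallskip
The choices $N_i^*=\{j\}$ and $N_i^*=N_i^+$ in (ii) give Theorem~V.2 and Corollary~V.1 of \cite{HGB}.

\begin{corollary}\label{cor:cases}
Under the standing assumptions, an edge $(i,j)$ is generically identifiable from $\cC$ if and only if $b_{N_i^+\to\cC}=b_{N_i^+\setminus\{j\}\to\cC}+1$. The set of all edges leaving $i$ is generically identifiable from $\cC$ if and only if $b_{N_i^+\to\cC}=|N_i^+|$.
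\end{corollary}

\section{Measurement-based results}\label{measurementbased}

It remains to decide whether a given set of measurements determines the entire network. The answer is the second main result of \cite{HGB}, stated there as Theorem~VI.3.

\begin{theorem}\label{thm:global}
Under the standing assumptions, the whole network is generically identifiable from $\cC$ if and only if $b_{N_i^+\to\cC}=|N_i^+|$ for every node $i$.
\end{theorem}

\pf The network is identifiable at $G$ exactly when, for each $i$, the edges leaving $i$ are. A finite union of sets of measure zero has measure zero, so the claim follows from Corollary~\ref{cor:cases}.
\cqfd

\section{Conclusions}\label{conclusion}

We have reproved the path conditions of Hendrickx, Gevers and Bazanella for fully excited networks with known topology. The link between identifiability and the graph reduces to comparing the recursions \eqref{eq:recb} and \eqref{eq:recD}, each of which involves a single node and its out-neighbors.

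Full excitation is used in \eqref{eq:same}, where it makes the comparison of two networks linear and lets it be done column by column. Proposition~\ref{prop:main} does not involve the excitation, but we do not know whether a similar recursion can decide identifiability when only some nodes are excited.

\begin{thebibliography}{99}

\bibitem{GW} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp.~1670--1674, 2008.

\bibitem{WVD} H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, ``Identifiability of linear dynamic networks,'' \emph{Automatica}, vol.~89, pp.~247--258, 2018.

\bibitem{BGHP} A. S. Bazanella, M. Gevers, J. M. Hendrickx, and A. Parraga, ``Identifiability of dynamical networks: which nodes need be measured?'' arXiv:1709.04398, 2017.

\bibitem{HGB} J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' arXiv:1803.05885, 2018.

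\bibitem{WTC} H. J. van Waarde, P. Tesi, and M. K. Camlibel, ``Necessary and sufficient topological conditions for identifiability of dynamical networks,'' arXiv:1807.09141, 2018.

\bibitem{LH} A. Legat and J. M. Hendrickx, ``Path-based conditions for local network identifiability -- full version,'' arXiv:2110.00126, 2021.

\bibitem{vdW} J. W. van der Woude, ``A graph-theoretic characterization for the rank of the transfer matrix of a structured system,'' \emph{Math. Control Signals Systems}, vol.~4, pp.~33--40, 1991.

\bibitem{HMA} A. Hansson, J. V. Galv\~ao da Mata, and M. S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

\bibitem{Weaver} N. Weaver, ``Linear and matrix generalizations of some combinatorial min-max theorems,'' arXiv:2605.30048, 2026.

\bibitem{Lindstrom} B. Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bull. London Math. Soc.}, vol.~5, pp.~85--90, 1973.

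\bibitem{Talaska} K. Talaska, ``Determinants of weighted path matrices,'' arXiv:1202.3128, 2012.

\bibitem{Mason} J. H. Mason, ``On a class of matroids arising from paths in graphs,'' \emph{Proc. London Math. Soc. (3)}, vol.~25, pp.~55--74, 1972.

\bibitem{Ardila} F. Ardila, ``Transversal and cotransversal matroids via their representations,'' \emph{Electron. J. Combin.}, vol.~14, no.~N6, 2007.

\bibitem{IP} A. W. Ingleton and M. J. Piff, ``Gammoids and transversal matroids,'' \emph{J. Combin. Theory Ser. B}, vol.~15, pp.~51--68, 1973.

\bibitem{Lovasz} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}, Academic Press, 1977, pp.~45--86.

\end{thebibliography}

\end{document}
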